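\documentclass[10pt,journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Optimal Leading-Order Density of Coset Codes for\\
Slepian-Wolf Source Coding and Broadcast Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
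Muramatsu and Miyake built Slepian-Wolf codes and broadcast channel codes of length $n$ from matrices with $O(\log n)$ nonzero entries per column. This paper finds the least possible average column weight, to leading order in the gap $\e$ to the boundary of the rate region. Sources and channels are memoryless, the number of terminals is fixed, and the matrices are over a prime field. At every point of the dominant face of the Slepian-Wolf region, the optimum for each encoder is an explicit multiple of $\ln(1/\e)$, up to $O(\ln\ln(1/\e))$. For broadcasting we consider coset codes with a fixed auxiliary distribution, uniformly random cosets, and at most $\e n$ extra channel uses. We find their optimal coefficient of $\ln(1/\e)$ at every positive rate vector on the sum-rate face of Marton's region without a common auxiliary variable. The first coefficient is attained, and the second is approached arbitrarily closely, at every length $n\geq\mathrm{poly}(1/\e)$. The codes use $O(n\ln(1/\e))$ arithmetic operations and have error probability exponentially small in $n$.
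\end{abstract}

\section{Introduction}

This paper asks how sparse the matrices of a Slepian-Wolf source code \cite{SW73} or of a broadcast channel code in Marton's binning region \cite{M79}\cite{EM81} can be, and whether the sparsest matrices admit efficient algorithms. The starting point is the work of Muramatsu and Miyake \cite[Theorems 2--5]{MM}, who reach both regions with matrices of column weight $O(\log n)$. Their encoders and decoders search over cosets, and they leave a good implementation of this search as an open problem.

For a single binary-input symmetric channel, the density needed at gap $\e$ to capacity has been studied since Gallager \cite{G63}. Sason and Urbanke \cite{SU03} show that its order is $\ln(1/\e)$ under maximum-likelihood decoding, and Wiechman and Sason \cite{WS05} improve the coefficient in the lower bound. Spatially coupled sparse codes reach capacity under belief propagation \cite{KRU13}. Polar codes \cite{A09} compress a source with side information at block length polynomial in $1/\e$ \cite{GX15}\cite{HAU14}\cite{GV15}, but their matrices are not sparse. Polar-based channel codes with sparse generator matrices are given in \cite{PMP23}.

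For broadcast channels, polar codes reach Marton's region efficiently \cite{GAG15}\cite{MHSU15}. Compound codes of bounded degree perform binning for binary symmetric problems under optimal encoding and decoding \cite{WM09}. Codes based on the hash property reach the multi-letter capacity region \cite{Mur22}, which can be larger than Marton's region \cite{HLL26}. Concatenation \cite{F66} of short codes from \cite{MM} can make the running time linear in $n$, but the search over the inner code is exponential in a power of $1/\e$. To our knowledge, none of these works identifies the density needed by the multi-terminal codes of \cite{MM}.

We prove two theorems for memoryless models and prime fields. Theorem~\ref{thm:sw} gives the optimal average column weight of every Slepian-Wolf encoder, at every point of the dominant face, up to $O(\ln\ln(1/\e))$. Theorem~\ref{thm:bc} gives the optimal coefficient of $\ln(1/\e)$ for each matrix of the broadcast code, at positive rates on the sum-rate face. It concerns the construction of \cite{MM} with a fixed auxiliary distribution and uniformly random cosets, extended by at most $\e n$ channel uses. In both theorems the coefficient depends on which rate constraints are tight, and it can jump at the corners of the face. The codes have row and column weights bounded independently of $n$, block length as small as $\mathrm{poly}(1/\e)$, running time $O(n\ln(1/\e))$, and exponentially small error probability.

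The construction rests on an operation that we call masking. It adds one short sum of fresh symbols to many rows, which moves the non-uniformity of those rows onto a small number of symbols. Only these few symbols are then polarized, so the dense rows of a polar transform cost little. The remaining ingredients are borrowed: polarization \cite{A09}\cite{GV15}, iterated parity checks \cite{E54}, chaining \cite{MHSU15}\cite{MHU18}, randomized successive encoding \cite{KU10}\cite{HY13}, and expander codes \cite{SS96}\cite{S96}. The converse extends the entropy argument of \cite{G63}\cite{SU03}\cite{WS05} to sequences that are only close to memoryless in normalized divergence, as the output of a broadcast encoder is. It assumes no bound on individual column weights.

\section{Definitions and Notations}

Let $q$ be a prime and $\chi(x)\equiv\exp(2\pi\sqrt{-1}\,x/q)$ for $x\in\Fq$. Any finite alphabet can be embedded in such a field. Entropies and rates are in base $q$. Let $\K\equiv\{1,\ldots,k\}$, $\J^c\equiv\K\setminus\J$, and $e(\J)\equiv\sum_{j\in\J}e_j$ for $e\in\mathbb{R}^k$.

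The weight of a vector or linear form is its number of nonzero coefficients. The \emph{density} $d(A)$ of a matrix $A$ is its average column weight. Constants, including those in $O(\cdot)$, may depend on the distributions, the target rates and other fixed parameters, but not on $n$, $\e$, or the accuracy parameter $\eta$ used below. Running time counts operations on real numbers and indices, and random draws. The code is given to the algorithms in advance.

For $X\in\Fq$ and a finite random variable $W$, define
\begin{gather*}
\rho_t(X|W)\equiv\Ex\bigl|\Ex[\chi(tX)|W]\bigr|^2,\qquad
\rho(X|W)\equiv\Bigl[\prod_{t\neq0}\rho_t(X|W)\Bigr]^{1/(q-1)},\qquad
\tau(X|W)\equiv\frac1{\ln(1/\rho(X|W))},\\
\Delta(X|W)\equiv\sum_{t\neq0}\rho_t(X|W),\qquad
Z(X|W)\equiv\sum_w\sum_{x\neq x'}\sqrt{P(x,w)P(x',w)}.
\end{gather*}
We set $\tau=0$ if $\rho=0$, $\tau=\infty$ if $\rho=1$, and $0\cdot\infty=0$. Since $q$ is prime, $\rho=1$ exactly when $X$ is a function of $W$. For $X\in\Fq^g$, the sum defining $\Delta$ runs over nonzero $t\in\Fq^g$, and $tX$ is the inner product. For independent pairs $(X_i,W_i)$ we have
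\begin{equation}
\rho_t\Bigl(\sum_ic_iX_i\Bigm|W_1,W_2,\ldots\Bigr)=\prod_i\rho_{tc_i}(X_i|W_i).
\label{eq:product}
\end{equation}
All lemmas are proved in the Appendix.

\begin{lem}\label{lem:basic}
For $X\in\Fq$, the quantities $H=H(X|W)$, $\Delta$ and $Z$ satisfy
\[
\frac{\Delta}{2q}\leq(1-H)\ln q\leq\Delta,\qquad H\ln q\leq Z\leq q^2\sqrt{H\ln q}.
\]
The most likely value of $X$ given $W$ is wrong with probability at most $Z$. For $X\in\Fq^g$ we have $(g-H)\ln q\leq\Delta$.
\end{lem}

A \emph{source} is a distribution $\mu$ of $(X_1,\ldots,X_k,Y)$, where $X_j\in\Fq$ and the side information $Y$ is finite and possibly constant. Its \emph{dominant face} $\B(\mu)$ is the set of $e\in\mathbb{R}^k$ such that
\begin{equation}
e(\J)\geq H(X_{\J}|X_{\J^c},Y)\quad\text{for all }\J\subset\K,
\label{eq:face}
\end{equation}
with equality for $\J=\K$. Fix $e\in\B(\mu)$, and call $\J$ \emph{tight} if (\ref{eq:face}) is an equality. Let $\J_j$ be the intersection of the tight sets containing $j$, and define
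\begin{equation}
\tau_j(e)\equiv\tau(X_j|X_{\J_j^c},Y).
\label{eq:tauj}
\end{equation}
Let $\F(e)$ be the face of $\B(\mu)$ on which all these equalities hold. For an ordering $\sigma$ of $\K$, let $v_\sigma$ be the vector whose $j$-th entry is the entropy of $X_j$ given $Y$ and the sources preceding $j$.

\begin{lem}\label{lem:face}
The point $e$ lies in the relative interior of $\F(e)$, and every vertex of $\F(e)$ is some $v_\sigma$. For each $j$, the set $\J_j$ is tight, and there is an ordering $\sigma_j$ with $v_{\sigma_j}\in\F(e)$ in which the predecessors of $j$ form $\J_j^c$. If $\tau_j(e)=\infty$, then the $j$-th coordinate vanishes on $\F(e)$.
\end{lem}

\section{Sparse Sequential Transforms}

\subsection{Formal Definition and Basic Operations}

\begin{df}
A \emph{transform} of length $n$ for a source $\mu$ is an ordered list $T_1,\ldots,T_{kn}$ of linear forms, each marked \emph{retained} or \emph{dropped}. Each terminal $j$ owns $n$ linearly independent forms, which involve only $\xx_j\in\Fq^n$. We evaluate the forms on $n$ independent copies of the source and put $W_i\equiv(Y^n,T_1,\ldots,T_{i-1})$. Define
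\[
\hat e_j\equiv\frac1n\sum_{i\text{ owned by }j}H(T_i|W_i),\qquad
\delta\equiv\frac1n\sum_{i\text{ retained}}\Delta(T_i|W_i),\qquad
z\equiv\frac1n\sum_{i\text{ dropped}}Z(T_i|W_i).
\]
Let $nr_j$ be the number of retained forms of terminal $j$, and let $n\bar w$ be the total weight of the dropped forms.

A transform comes with an \emph{evaluator} of cost $c$, which is an algorithm using $cn$ operations. It first reads $\yy$. For $i=1,\ldots,kn$ it outputs the distribution of $T_i$ given the values read so far, and then reads a value of $T_i$. If the condition has probability zero, it may output any distribution. It ends by outputting the unique $\xx_{\K}$ on which the forms take the values read.
\end{df}

By Lemma~\ref{lem:basic},
\begin{equation}
|r_j-\hat e_j|\leq(\delta+z)/\ln q.
\label{eq:rate}
\end{equation}

A Slepian-Wolf code needs one transform, for the decoder. A broadcast code needs a second one for the encoder. We therefore fix either one source $\mu^{\rD}$ or two sources $\mu^{\rD},\mu^{\rE}$. For each source we fix a target $e^{\rD}$ or $e^{\rE}$ in its dominant face, and with it the face $\F$, the numbers $\tau_j$, and the orderings $\sigma_j$. Superscripts indicate the source.

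\begin{df}
A \emph{scheme} consists of one transform for each source, of the same length $n$. A form retained in both transforms may be declared \emph{shared}. The \emph{rows} of the scheme are the retained forms, where a shared form counts once. Let $nw_j$ be the total weight of the rows of terminal $j$. For such a row $\alpha$, let $\tau(\alpha)$ be $\max\{\tau_j^{\rD},\tau_j^{\rE}\}$ if $\alpha$ is shared, and the $\tau_j$ of its own transform otherwise. The parameters $\delta,z,\bar w,c$ of a scheme are summed over its transforms.
\end{df}

Each of the next four lemmas turns a scheme of length $n$ into a new one, whose parameters are primed. Unless stated otherwise, the vectors $\hat e$ are unchanged and $\delta,z,\bar w,w_j$ do not increase. Between Lemmas~\ref{lem:mask} and~\ref{lem:polar} we allow unmarked forms, which contribute to $\hat e$ but not to $\delta,z,\bar w,w_j$.

\begin{lem}[Masking]\label{lem:mask}
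Let $0<\delta_0\leq\phi\leq1/2$ and $\delta\leq\delta_0$, and let $\tau(\alpha)<\infty$ for every row. There is a scheme made of $G\leq\phi/\delta_0$ copies of the old positions and $fGn$ fresh positions, where $f=O((\delta_0/\phi)\ln(1/\phi))$. Its unmarked forms are the individual symbols at the fresh positions, and
\[
\delta'\leq4q\phi\delta_0,\qquad
w_j'\leq w_j+\frac1n\sum_{\text{rows }\alpha\text{ of }j}\Bigl[\tau(\alpha)\ln\frac1\phi+q\Bigr],\qquad
c'\leq c+O(1).
\]
In each transform, $\hat e'=(\hat e+fv)/(1+f)$ for some $v\in\F$.
\end{lem}

\begin{lem}[Polarization]\label{lem:polar}
There is $\Lambda\in(0,1)$, depending only on $q$, with the following property. Suppose that each transform has at most $fn$ unmarked forms, all of weight one. For every integer $s\geq0$ there is a fully marked scheme of length $2^sn$ in which $\delta$ and $z$ increase by $O(f\Lambda^s)$, $w_j$ and $\bar w$ increase by $O(f2^s)$, and $c$ increases by $O(1+s)$.
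\end{lem}

\begin{lem}[Parity]\label{lem:parity}
Let $0<z_0\leq\phi\leq1$ and $z\leq z_0$. There is a scheme of length $Gn$, $G\leq\phi/z_0$, whose rows are the copies of the old rows and $O(z_0/\phi)$ new rows per position. It satisfies
\[
z'\leq2\phi z_0,\qquad\delta'\leq\delta+O(z_0/\phi),\qquad w_j'\leq w_j+\bar w,\qquad c'\leq c+O(1).
\]
\end{lem}

\begin{lem}[Linking]\label{lem:link}
Suppose that there are two sources and $r_j^{\rD}\leq r_j^{\rE}$ for all $j$. For every integer $N\geq1$ there is a scheme of length $Nn$ in which each terminal has at most $1/N$ unshared $\rD$-rows per position, and $c'\leq c+O(1+\sum_jw_j)$.
\end{lem}

\subsection{Schemes of Low Density}

Iterating these operations gives the main lemma. Define
\[
\Phi_j\equiv
\begin{cases}
e_j^{\rD}\tau_j^{\rD},&\text{for one source},\\
e_j^{\rD}\max\{\tau_j^{\rD},\tau_j^{\rE}\}+(e_j^{\rE}-e_j^{\rD})\tau_j^{\rE},&\text{for two sources}.
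\end{cases}
\]

\begin{lem}\label{lem:main}
If there are two sources, assume that $\F^{\rD}$ is a single point and that $e_j^{\rD}<e_j^{\rE}$ for all $j$. There is a constant $C_0$ such that, for all small $\eta>0$, there are $O(1)$ schemes and convex weights $\lambda_\nu$ with the following properties.
\begin{enumerate}
\item For each source, the $\lambda$-average of $\hat e$ equals the target $e$.
\item The $\lambda$-average of $w_j$ is at most $\Phi_j\ln(1/\eta)+O(\ln\ln(1/\eta))$.
\item Each scheme has length at most $\eta^{-C_0}$, $\delta\leq\eta$, $z\leq\eta^{1+1/C_0}$, $\bar w=O(1)$, and $c=O(\ln(1/\eta))$.
\item If there are two sources, each terminal has at most $\eta$ unshared $\rD$-rows per position.
\end{enumerate}
\end{lem}

The next two lemmas take the roles of the collision-resistance and saturation properties in \cite{MM}. Both concern one scheme from Lemma~\ref{lem:main}, of length $b$, with $\eta$ small.

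\begin{lem}[Decoding]\label{lem:decode}
There are a constant $C_1$ and a multiple $b_1\leq\eta^{-C_1}$ of $b$ such that the following holds for every multiple $n\geq\eta^{-C_1}$ of $b_1$. Take the retained forms of $n/b$ copies of the $\rD$-transform. One can add $O(\eta n)$ forms, each owned by one terminal, of total weight $O(n)$, keeping all row and column weights at most $\eta^{-C_1}$. There is a decoder that estimates $\xx_{\K}$ from $\yy$ and the values of these forms in $O(n\ln(1/\eta))$ operations. With probability at least $1-\exp(-\eta^{C_1}n)$ over a memoryless sample of $\mu^{\rD}$, it is correct on every $(\xx_{\K},\yy)$ that differs from the sample in at most $\eta^{C_1}n$ positions.
\end{lem}

\begin{lem}[Sampling]\label{lem:sample}
Suppose that $\mu^{\rE}$ has no side information, and fix $\beta\in(0,1)$ and $C_2>0$. There is a multiple $b_2\leq\eta^{-O(1)}$ of $b$ with the following property. Take the retained forms of $b_2/b$ copies of the $\rE$-transform. One can introduce $O(\eta^\beta b_2)$ \emph{slack symbols}, each owned by one terminal, and add to every form $O(1)$ slack symbols of its terminal. Given any values of the resulting forms, a randomized algorithm finds $\xx_{\K}$ and slack symbols realizing them in $O(b_2\ln(1/\eta))$ operations. If the values are uniformly distributed, then $\xx_{\K}$ is within total variation distance $\eta^{C_2}$ of a memoryless sample of $\mu^{\rE}$.
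\end{lem}

\subsection{Lower Bound on Density}

Both converses follow from one lemma.

\begin{lem}\label{lem:lower}
Fix $r>0$ and a distribution $\mu$ of $(X,W)$ with $\tau\equiv\tau(X|W)<\infty$. Let $(X^n,W^n)$ have any distribution $P$ such that $D(P\|\bar\mu^n)\leq\e n$ for some $\bar\mu$ with $\|\bar\mu-\mu\|_1\leq\e$. Let $A$ have $l\geq(r-\e)n$ rows and satisfy $H(AX^n|W^n)\geq l-\e n$. Then, for small $\e$,
\[
d(A)\geq r\tau\ln(1/\e)-O(\ln\ln(1/\e)).
\]
\end{lem}

\section{Slepian-Wolf Source Coding}

Let $(\xx_{\K},\yy)$ be a memoryless sample of length $n$ from a source $\mu$. Encoder $j$ sends $A_j\xx_j$, and the decoder estimates $\xx_{\K}$ from these vectors and $\yy$. The setting of \cite[Theorems 2 and 4]{MM} is that of constant $Y$. Every achievable rate vector dominates a point of $\B(\mu)$.

\begin{thm}\label{thm:sw}
Let $R\in\B(\mu)$, and let $\tau_j=\tau_j(R)$ be given by (\ref{eq:tauj}). There is a constant $C$ such that the following holds for all small $\e>0$.
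\begin{enumerate}
\item[(a)] For every $n\geq\e^{-C}$ there are matrices $A_j$, $j\in\K$, with at most $n(R_j+\e)$ rows, with row and column weights at most $\e^{-C}$, and with
\[
d(A_j)\leq R_j\tau_j\ln\frac1\e+C\ln\ln\frac1\e .
\]
Encoding and decoding take at most $Cn\ln(1/\e)$ operations, and the error probability is at most $\min\{\e,\exp(-\e^Cn)\}$.
\item[(b)] Let $n\geq1/\e$. If each $A_j$ has at most $n(R_j+\e)$ rows and some decoder has error probability at most $\e$, then for every $j$,
\[
d(A_j)\geq R_j\tau_j\ln\frac1\e-C\ln\ln\frac1\e .
\]
\end{enumerate}
\end{thm}

\begin{rem}
For two sources and constant $Y$, we have $\tau_1=\tau(X_1|X_2)$ at the corner $R_1=H(X_1|X_2)$, and $\tau_1=\tau(X_1)$ elsewhere on the face. Between the corners, the leading term of the weight per row thus depends only on the marginals. For $k=1$, $q=2$ and a symmetric channel from a uniform $X_1$ to $Y$, the coefficient in (b) is that of \cite[Theorem 3.2]{WS05}.
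\end{rem}

\section{Broadcast Channel Coding}

Let $\mu_{Y_{\K}|X}$ be a memoryless broadcast channel with finite alphabets. Fix a distribution $\mu_{U_{\K}}$ on $\Fq^k$ and a conditional distribution $\mu_{X|U_{\K}}$, and put $h_j\equiv H(U_j|Y_j)$. We consider rate vectors satisfying
\begin{equation}
R_j>0\ \ (j\in\K),\qquad
\sum_{j\in\J}(R_j+h_j)\leq H(U_{\J})\ \ (\J\subset\K),\qquad
\sum_{j\in\K}(R_j+h_j)=H(U_{\K}).
\label{eq:marton}
\end{equation}
These form the positive part of the sum-rate face of the region in \cite[Theorems 3 and 5]{MM}, and every positive vector of that region is dominated by one of them. For $k=2$ the conditions read $0<R_j\leq I(U_j;Y_j)$ and $R_1+R_2=I(U_1;Y_1)+I(U_2;Y_2)-I(U_1;U_2)$.

By (\ref{eq:marton}), $R+h$ lies in $\B(\mu_{U_{\K}})$. Let $\tau_j\equiv\tau_j(R+h)=\tau(U_j|U_{\J_j^c})$, and define
\[
\Gamma_j\equiv h_j\max\{\tau_j,\tau(U_j|Y_j)\},\qquad\Gamma_j'\equiv R_j\tau_j .
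\]

A code of length $n$ uses matrices $A_j,A_j'$ with $n$ columns. A vector $\ba_j$ is known to the sender and to receiver $j$, and $\mm_j$ is the message for that receiver. The encoder, which may be randomized, looks for $\uu_{\K}$ such that
\begin{equation}
A_j\uu_j=\ba_j,\qquad A_j'\uu_j=\mm_j\qquad(j\in\K).
\label{eq:coset}
\end{equation}
It passes $\uu_{\K}$ symbol by symbol through $\mu_{X|U_{\K}}$ and transmits the result. It then transmits a \emph{trailer}, an arbitrary input sequence of a fixed length. Receiver $j$ computes an estimate $\hat\uu_j$ from $\ba_j$ and its channel outputs, and declares $A_j'\hat\uu_j$.

\begin{df}\label{df:code}
Let all $\ba_j$ and $\mm_j$ be independent and uniform. An error occurs if (\ref{eq:coset}) fails or if $\hat\uu_j\neq\uu_j$ for some $j$. The code is an \emph{$\e$-code} if
\begin{enumerate}
\item the numbers of rows of $A_j$ and $A_j'$ are within $\e n$ of $nh_j$ and $nR_j$, respectively;
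\item the trailer has length at most $\e n$;
\item the expected empirical distribution of $\uu_{\K}$ is within $\e$ of $\mu_{U_{\K}}$ in $\ell_1$ distance; and
\item the error probability is at most $\e$.
\end{enumerate}
\end{df}

An $\e$-code has rates $R_j-O(\e)$. By averaging, the vectors $\ba_j$ can be fixed without increasing the error probability. The matrix codes analyzed in \cite{MM}, with parameters close enough to the boundary point, are $\e$-codes with an empty trailer.

\begin{thm}\label{thm:bc}
Let $R$ satisfy (\ref{eq:marton}).
\begin{enumerate}
\item[(a)] For every $\gamma>0$ there is a constant $C$ such that, for all small $\e>0$ and all $n\geq\e^{-C}$, there is an $\e$-code with
\[
d(A_j)\leq(\Gamma_j+\gamma)\ln\frac1\e,\qquad d(A_j')\leq(\Gamma_j'+\gamma)\ln\frac1\e\qquad(j\in\K).
\]
Its row and column weights are at most $\e^{-C}$, its encoder and decoders take at most $Cn\ln(1/\e)$ operations, and its error probability is at most $\exp(-\e^Cn)$.
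\item[(b)] There is a constant $C$ such that, for all small $\e>0$, every $\e$-code of length $n\geq1/\e$ has
\[
d(A_j)\geq\Gamma_j\ln\frac1\e-C\ln\ln\frac1\e,\qquad d(A_j')\geq\Gamma_j'\ln\frac1\e-C\ln\ln\frac1\e\qquad(j\in\K).
\]
\end{enumerate}
\end{thm}

\begin{rem}
Consider the Blackwell channel, with $q=2$ and $(U_1,U_2)=(Y_1,Y_2)$ uniform on $\{(0,0),(0,1),(1,1)\}$. Here $h_j=0$ and $R_1+R_2=\log_23$. If both rates exceed $2/3$, then $\tau_1=\tau_2=1/\ln9$, and the optimal total density is $\frac12\log_2(1/\e)$ to leading order. At the corner $R_1=2/3$, the coefficient $\tau_1$ doubles to $1/\ln3$.
\end{rem}

\begin{rem}
The private-message capacity region for two receivers is the closure of the rates obtained from independent $U_1,U_2$ on multi-letter extensions of the channel; see \cite[Eq.~(1)]{SS26}. Applying (a) to an extension reaches each interior point of that region with bounded weights, linear time, and exponentially small error. The constants then depend on the extension.
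\end{rem}

\begin{rem}
Part (b) applies only to the codes of Definition~\ref{df:code}. It does not cover all broadcast codes. Already for the erasure channel, codes with many untransmitted symbols escape bounds of this kind \cite{PSU05}.
\end{rem}

\section{Proof of Theorems}

We use the following fact several times. If $l$ symbols of $\Fq$ have conditional entropy at least $l-x$, then any $l'$ of them have conditional entropy at least $l'-x$.

\subsection{Proof of Theorem \ref{thm:sw}}

For (a), put $\eta\equiv\e/\ln(1/\e)$ and apply Lemma~\ref{lem:main} to the single source $\mu^{\rD}=\mu$ with target $R$. Discard the schemes with $\lambda_\nu<\eta$. Give each remaining scheme $n_\nu$ positions, where $n_\nu$ is the largest multiple of its $b_1$ not exceeding $\lambda_\nu n$. If $C$ is large, then $n_\nu\geq\lambda_\nu n-\eta n/2\geq\eta n/2$.

On these positions, encoder $j$ sends the values of its forms from Lemma~\ref{lem:decode}. It sends the other $O(\eta n)$ symbols uncoded. By (\ref{eq:rate}) and Lemma~\ref{lem:main}, the matrix $A_j$ has at most $n(R_j+O(\eta))\leq n(R_j+\e)$ rows, and
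\[
d(A_j)\leq R_j\tau_j\ln(1/\eta)+O(\ln\ln(1/\eta))=R_j\tau_j\ln(1/\e)+O(\ln\ln(1/\e)).
\]
Lemma~\ref{lem:decode} bounds the weights and the running time, and gives error probability $O(\exp(-\eta^{C_1+1}n/2))$. This proves (a) for large $C$.

For (b), fix $j$ with $R_j>0$, since otherwise there is nothing to prove. Then $\tau_j<\infty$ by Lemma~\ref{lem:face}. Put $\J\equiv\J_j$, and let $l_i$ be the number of rows of $A_i$. Fano's inequality and the tightness of $\J$ give
\[
\sum_{i\in\J}l_i\geq H\bigl((A_i\xx_i)_{i\in\J}\bigm|\xx_{\J^c},\yy\bigr)\geq nR(\J)-O(\e n)\geq\sum_{i\in\J}l_i-O(\e n).
\]
Hence $l_j\geq n(R_j-O(\e))$ and $H(A_j\xx_j|\xx_{\J^c},\yy)\geq l_j-O(\e n)$. Now apply Lemma~\ref{lem:lower} to the memoryless pair $X=X_j$, $W=(X_{\J^c},Y)$, with $O(\e)$ in place of $\e$.\done

\subsection{Proof of Theorem \ref{thm:bc}}

We first prove (b). Put $\e_1\equiv\e\ln(1/\e)$ and $\bs_j\equiv(A_j\uu_j,A_j'\uu_j)$. Let $\yy_j$ denote the first $n$ outputs at receiver $j$. With probability at least $1-\e$, the vector $\bs_{\K}$ equals the uniform vector $(\ba_j,\mm_j)_{j\in\K}$. Fano's inequality and (\ref{eq:marton}) give
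\begin{equation}
H(\uu_{\K})\geq H(\bs_{\K})\geq nH(U_{\K})-O(\e n).
\label{eq:entropy}
\end{equation}

Let $\bar\mu$ be the distribution of the symbols of $(\uu_{\K},\yy_{\K})$ at a uniformly random position. It is within $\e$ of $\mu_{U_{\K}Y_{\K}}$ in $\ell_1$ distance, so the entropies of corresponding marginals differ by $O(\e_1)$. By (\ref{eq:entropy}),
\[
D(P_{\uu_{\K}}\|\bar\mu_{U_{\K}}^n)=nH(\bar\mu_{U_{\K}})-H(\uu_{\K})=O(\e_1n).
\]
Fix $j$ and put $\J\equiv\J_j$. By data processing, the same divergence bound holds for $(\uu_j,\uu_{\J^c})$ and for $(\uu_j,\yy_j)$, with the corresponding marginals of $\bar\mu$.

Since $\bs_{\J^c}$ is a function of $\uu_{\J^c}$, and $H(\uu_{\J^c})\leq nH(U_{\J^c})+O(\e_1n)$, we have
\[
H(\bs_{\J}|\uu_{\J^c})\geq H(\bs_{\K})-H(\uu_{\J^c})\geq nH(U_{\J}|U_{\J^c})-O(\e_1n).
\]
Because $\J$ is tight, the right side is the length of $\bs_{\J}$ up to $O(\e_1n)$. Thus Lemma~\ref{lem:lower} applies to both $A_j$ and $A_j'$, with $W=U_{\J^c}$ and $O(\e_1)$ in place of $\e$. It gives the coefficients $h_j\tau_j$ and $R_j\tau_j$.

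The divergence bound for $(\uu_j,\yy_j)$ gives $H(\uu_j,\yy_j)\geq nH(U_j,Y_j)-O(\e_1n)$. Hence $H(\uu_j|\yy_j)\geq nh_j-O(\e_1n)$. The outputs of the trailer have entropy $O(\e n)$, so Fano's inequality gives $H(\uu_j|A_j\uu_j,\yy_j)=O(\e n)$. Therefore
\[
H(A_j\uu_j|\yy_j)\geq nh_j-O(\e_1n).
\]
Lemma~\ref{lem:lower} with $W=Y_j$ gives the coefficient $h_j\tau(U_j|Y_j)$ for $A_j$. Both bounds on $A_j$ are trivial when $h_j=0$. This proves (b).

For (a), choose $\beta\in(0,1)$ such that $(\Gamma_j+\Gamma_j')/\beta^2\leq\Gamma_j+\Gamma_j'+\gamma/3$ for all $j$. Put $\eta\equiv\e^{1/\beta^2}$, so that $\eta^\beta=o(\e)$. Let $\mu^{\rE}\equiv\mu_{U_{\K}}$, with target $R+h$. Let $\mu^{\rD}$ consist of \emph{independent} pairs $(U_j,Y_j)$ with the given marginals, with side information $Y_{\K}$. Its dominant face is the single point $h$, and $\tau_j^{\rD}=\tau(U_j|Y_j)$. Lemma~\ref{lem:main} therefore applies, with $\Phi_j=\Gamma_j+\Gamma_j'$. Apply Lemma~\ref{lem:decode} to each scheme, and then Lemma~\ref{lem:sample} with $C_2\equiv C_1+1$.

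\emph{Matrices.} Reserve $\Theta(\eta^\beta n)$ positions, enough to hold all slack symbols. Divide the other positions among the schemes as in the proof of Theorem~\ref{thm:sw}, now using multiples of $b_1b_2$. Store the slack symbols of terminal $j$ in the reserved positions of $\uu_j$, and set all unused positions to zero.

Let $A_j$ consist of the shared rows of terminal $j$, and let $A_j'$ consist of its unshared $\rE$-rows, in both cases with their slack symbols. By (\ref{eq:rate}) and Lemma~\ref{lem:main}, their numbers of rows are within $O(\eta^\beta n)$ of $nh_j$ and $nR_j$. Moreover,
\begin{equation}
d(A_j)+d(A_j')\leq\Phi_j\ln(1/\eta)+O(\ln\ln(1/\eta))\leq(\Gamma_j+\Gamma_j'+\gamma/2)\ln(1/\e).
\label{eq:sum}
\end{equation}
The matrices decompose into blocks of size $\eta^{-O(1)}$, which bounds their row and column weights.

\emph{Encoder.} Run the algorithm of Lemma~\ref{lem:sample} independently on every block of length $b_2$. Then (\ref{eq:coset}) always holds, and the expected empirical distribution is within $O(\eta^\beta)$ of $\mu_{U_{\K}}$. The trailer carries to receiver $j$ its slack symbols, the values of its unshared $\rD$-rows, and the values of its added forms from Lemma~\ref{lem:decode}. We pad these data to $\Theta(\eta^\beta n)$ bits.

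Spielman \cite{S96} gives binary codes of constant positive rate that can be encoded, and decoded from a constant fraction of errors, in linear time. Since $I(U_j;Y_j)\geq R_j>0$, two channel inputs induce different distributions of $Y_j$. Encode the data by Spielman's code, and send each code bit by repeating one of these two inputs a large constant number of times. Serve the receivers in turn. The trailer then has length $O(\eta^\beta n)$ and fails with probability $\exp(-\Omega(\eta^\beta n))$.

\emph{Decoders.} Receiver $j$ subtracts the slack symbols from $\ba_j$. Together with the trailer, this gives the values of all its forms in Lemma~\ref{lem:decode}. The pairs in $\mu^{\rD}$ are independent. By averaging, we can fix samples of the other pairs for which the guarantee of that lemma still holds over the sample of $(U_j,Y_j)$. Receiver $j$ runs the decoder with these fixed samples.

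\emph{Error probability.} Couple each block produced by the encoder, independently, with a memoryless block, so that they differ with probability at most $\eta^{C_1+1}$. Let the channel outputs agree on the blocks that agree. Consider a scheme that has $n_\nu$ positions. By Hoeffding's inequality, more than a fraction $\eta^{C_1}$ of its blocks differ with probability at most $\exp(-\eta^{2C_1}n_\nu/b_2)$. Outside this event, $(\uu_j,\yy_j)$ differs from a memoryless sample in at most $\eta^{C_1}n_\nu$ of these positions, so Lemma~\ref{lem:decode} applies.

A union bound over schemes and receivers gives error probability at most $\min\{\e,\exp(-\e^Cn)\}$ for large $C$ and $n\geq\e^{-C}$. All steps take $O(n\ln(1/\e))$ operations. The code is thus an $\e$-code. Subtracting the lower bounds of (b) from (\ref{eq:sum}) gives the two separate density bounds.\done

\section{Conclusion}

For the coset codes considered here, the logarithmic column weight of \cite{MM} can be replaced by an average weight that depends only on the gap $\e$. We have found its optimal leading coefficient, and shown that this coefficient is compatible with linear-time algorithms and polynomial block length. Several questions remain. Our bound on the largest weights is polynomial in $1/\e$, the exponents $C$ are not optimized, and we have not analyzed the cost of finding the matrices. We also do not know whether the term $\gamma\ln(1/\e)$ in Theorem~\ref{thm:bc}(a) can be reduced to $O(\ln\ln(1/\e))$ at polynomial block length.

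\appendix

\subsection{Proof of Lemmas \ref{lem:basic} and \ref{lem:face}}

For Lemma~\ref{lem:basic}, condition on $W=w$. Let $p$ be the distribution of $X$ and $u$ the uniform distribution, and use natural logarithms. By Parseval's identity, $\Delta$ is the $\chi^2$-divergence of $p$ from $u$, which is at least $D(p\|u)$. This also holds for vectors. For scalars, Pinsker's inequality gives $D(p\|u)\geq\frac12\|p-u\|_2^2=\Delta/(2q)$.

The entropy of $p$ is at most its R\'enyi entropy of order $1/2$, which is $\ln(1+Z)\leq Z$. Put $\pi\equiv1-\max_xp(x)$. Then $\pi\leq Z\leq q^2\sqrt\pi$, and the entropy is at least $-\ln(1-\pi)\geq\pi$. Averaging over $w$, with Jensen's inequality for the square root, proves the lemma.

For Lemma~\ref{lem:face}, the right side of (\ref{eq:face}) is supermodular in $\J$. Hence unions and intersections of tight sets are tight, and the vertices of $\B(\mu)$ are the vectors $v_\sigma$ by Edmonds' theorem \cite{E70}. All constraints that do not define $\F(e)$ are strict at $e$, so $e$ is in its relative interior.

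Put $i$ and $i'$ in the same class if $\J_i=\J_{i'}$. Note that $i'\in\J_i$ implies $\J_{i'}\subset\J_i$, and that every tight set is a union of classes. Let $\sigma_j$ list $\J_j^c$ first and $\J_j$ second. Within each part, sort by nonincreasing $|\J_i|$ and keep the classes consecutive, with $j$ first in $\J_j$. A suffix that begins at the start of a class contains $\J_i$ for each of its members $i$, so it is tight. By the chain rule, $v_{\sigma_j}$ and $e$ have the same sum on this suffix. They therefore have the same sum on each class and on each tight set, so $v_{\sigma_j}\in\F(e)$.

Finally, for $e'\in\F(e)$ we have $e_j'=e'(\J_j)-e'(\J_j\setminus\{j\})\leq H(X_j|X_{\J_j^c},Y)$. This entropy is zero when $\tau_j(e)=\infty$.\done

\subsection{Proof of Lemma \ref{lem:mask}}

This proof and the next two use the same observation. Take $G$ copies of a transform on disjoint positions, and list all copies of $T_1$, then all copies of $T_2$, and so on. The $G$ copies of $(T_i,W_i)$ are independent and identically distributed. We may replace the copies of $T_i$, together with the symbols at some fresh positions, by an invertible linear image of them. This leaves the conditional distributions of all other forms unchanged. The new evaluator runs the $G$ old ones and passes them the values of the old forms once these are determined.

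\emph{Construction.} Let $G$ be the largest power of two not exceeding $\phi/\delta_0$. Let $\alpha$ be a row of terminal $j$, and let $\Delta_\alpha$ be its value of $\Delta(T_i|W_i)$, summed over both transforms if it is shared. Let $g$ be the largest power of two not exceeding $\max\{1,\phi/(\Delta_\alpha+\delta_0)\}$. Then $g$ divides $G$, and
\begin{equation}
1/g\leq2(\Delta_\alpha+\delta_0)/\phi,\qquad g\Delta_\alpha\leq\phi\ \text{ if }g\geq2.
\label{eq:group}
\end{equation}
Let $m$ be the least positive multiple of $q-1$ that is at least $\tau(\alpha)\ln(1/\phi)$.

Divide the copies of $\alpha$ into groups $a_1,\ldots,a_g$, and give each group $m$ fresh positions. Let $M$ be a linear combination of the $m$ fresh symbols of terminal $j$ in which all nonzero coefficients occur equally often. In each transform that has $\alpha$ as a row, replace the group by the following list, using the ordering $\sigma_j$ of that transform:
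\begin{enumerate}
\item the fresh symbols of the terminals preceding $j$;
\item the retained forms $a_1+M,\ldots,a_g+M$;
\item the fresh symbols of terminal $j$;
\item the fresh symbols of the terminals following $j$.
\end{enumerate}
If $\alpha$ is shared, so are the forms $a_l+M$. In a transform that does not have $\alpha$ as a row, simply append the fresh symbols in its ordering $\sigma_j$.

\emph{Size, weight and entropy.} There are at most $2kn$ rows, and $\sum_\alpha\Delta_\alpha\leq n\delta_0$. By (\ref{eq:group}) there are $O(\delta_0/\phi)$ groups per old position, which bounds $f$. Each row gains weight $m\leq\tau(\alpha)\ln(1/\phi)+q$. By the chain rule, each fresh position adds exactly $v_{\sigma_j}\in\F$ to the vector of entropy sums of the terminals. This gives the formula for $\hat e'$.

\emph{Bound on $\delta'$.} Fix a transform in which $\alpha=T_i$, and put $\Delta\equiv\Delta(T_i|W_i)$. Let $W'$ consist of the side information and the symbols of item 1 at the fresh positions. By (\ref{eq:product}), for every $t\neq0$,
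\[
\rho_t(M|W')=\rho(X_j|X_{\J_j^c},Y)^m\leq\phi.
\]
Given everything listed before it, the vector $(a_l+M)_{l=1}^g$ has $\Delta$-value
\[
\sum_{t\in\Fq^g\setminus\{0\}}\rho_{t_1+\cdots+t_g}(M|W')\prod_{l=1}^g\rho_{t_l}(T_i|W_i)
\leq g\Delta\phi+\bigl[(1+\Delta)^g-1-g\Delta\bigr]\leq2\phi g\Delta .
\]
The first term accounts for the vectors $t$ of weight one. The bracket is zero if $g=1$, and is at most $(g\Delta)^2\leq\phi g\Delta$ otherwise. By Lemma~\ref{lem:basic} and the chain rule for entropy, the successive $\Delta$-values of these $g$ forms sum to at most $4q\phi g\Delta$. Hence $\delta'\leq4q\phi\delta_0$.

\emph{Evaluator.} While reading the values of $a_l+M$, it updates the likelihood of $M$, a vector of $q$ numbers, by Bayes' rule. The conditional distributions of the summands of $M$ then follow from this likelihood and the distributions of the tail sums of $M$, which are computed by convolution. A group takes $O(g+m)$ operations.\done

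\subsection{Proof of Lemma \ref{lem:polar}}

Take $2^s$ copies. Apply $s$ levels of Ar\i kan's recursion $(a_1,a_2)\mapsto(a_1+a_2,a_2)$ to the copies of each unmarked form. The new forms have weight at most $2^s$, and successive cancellation evaluates them in $O(s)$ operations each \cite{A09}.

We use \cite[Theorem 1]{GV15}. It states that for prime $q$ there is $\kappa=\kappa(q)>0$ such that two independent copies of any pair $(X,W)$ with $H(X|W)=h$ satisfy
\[
H(X_1+X_2|W_1,W_2)\geq h+\kappa h(1-h).
\]
We may assume $\kappa\leq1$. One level thus replaces $h$ by $h\pm x$, where $x\geq\kappa h(1-h)$. As in \cite{GV15}, put $V(h)\equiv\sqrt{h(1-h)}$. With $u\equiv\kappa(1-h)$ and $u'\equiv\kappa h$, concavity gives
\[
V(h+x)+V(h-x)\leq V(h)\Bigl[\sqrt{(1+u)(1-u')}+\sqrt{(1-u)(1+u')}\Bigr].
\]
The square of the bracket is $2-2uu'+2\sqrt{(1-u^2)(1-u'^2)}\leq4-\kappa^2$. So the average of $V$ over the new forms is at most $\Lambda^s$, where $\Lambda\equiv\sqrt{1-\kappa^2/4}$. Retain a new form if its conditional entropy exceeds $1/2$, and drop it otherwise. By Lemma~\ref{lem:basic}, it has $\Delta=O(V)$ in the first case and $Z=O(V)$ in the second.\done

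\subsection{Proof of Lemma \ref{lem:parity}}

For independent pairs $(X,W)$ and $(X',W')$ with parameters $Z$ and $Z'$, we have
\begin{equation}
1+Z(X+X'|W,W')\leq(1+Z)(1+Z'),\qquad Z(X|X+X',W,W')\leq ZZ'.
\label{eq:Z}
\end{equation}
The first inequality follows from $1+Z=\sum_w[\sum_x\sqrt{P(x,w)}]^2$ and the subadditivity of the square root. The second holds because $\sum_{s,w'}\sqrt{P'(s-x,w')P'(s-x',w')}\leq Z'$ for each $x\neq x'$.

Take $G$ copies, where $G$ is the largest power of two not exceeding $\phi/z_0$. Leave the dropped forms with $Z=0$ as they are. For a dropped form with $Z>0$, let $g$ be the largest power of two not exceeding $\max\{1,\phi/(Z+z_0)\}$. Divide its copies into groups $a_1,\ldots,a_g$. Replace each group by the retained form $a_1+\cdots+a_g$, followed by the dropped forms $a_1,\ldots,a_{g-1}$.

As in (\ref{eq:group}), there are $O(z_0/\phi)$ new rows per position. Each has $\Delta\leq q-1$, and their total weight per position is at most $\bar w$. When $a_l$ is reached, the sum $a_l+\cdots+a_g$ is known. If $g\geq2$, then $gZ\leq\phi$, so by (\ref{eq:Z}) the new parameter of $a_l$ is at most $Z[(1+Z)^g-1]\leq2\phi Z$. The evaluator computes the distributions of the tail sums by convolution, in $O(g)$ operations per group.\done

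\subsection{Proof of Lemma \ref{lem:link}}

Assign to each unshared $\rD$-row $\alpha$ a distinct unshared $\rE$-row $\tilde\alpha$ of the same terminal. This is possible because $r_j^{\rD}\leq r_j^{\rE}$. Take $N$ copies of the scheme. The $\rE$-transform lists the entire copies in the order $1,\ldots,N$, and the $\rD$-transform lists them in the order $N,\ldots,1$. For $t=2,\ldots,N$, replace both $\alpha^{(t-1)}$ and $\tilde\alpha^{(t)}$ by the shared row $\alpha^{(t-1)}+\tilde\alpha^{(t)}$.

In each transform, the added term is a linear form of an earlier copy. It is therefore a known shift, which preserves linear independence and all values of $H$, $\Delta$ and $Z$. The total weight of the rows is unchanged, and only copy $N$ keeps unshared $\rD$-rows. The evaluators compute the shifts in time proportional to their weights.\done

\subsection{Proof of Lemma \ref{lem:main}}

Let $e$ and $\F$ refer to the $\rE$-source if there are two sources, and to the only source otherwise. For each vertex $v$ of $\F$, put $\bar e\equiv(1-\zeta)e+\zeta v$. Here $\zeta\in(0,1)$ is fixed, and for two sources it is so small that $\bar e_j>e_j^{\rD}$ for all $j$ and $v$. By Lemma~\ref{lem:face}, the convex hull of the points $\bar e$ contains a ball of some radius $\xi>0$ about $e$ in the affine hull of $\F$. If each $\bar e$ is moved within $\F$ by at most $\xi$, no hyperplane can strictly separate the moved points from $e$, so $e$ stays in their convex hull. For two sources we also take $\xi<\frac12(\bar e_j-e_j^{\rD})$ for all $j$ and $v$.

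It therefore suffices to build, for each $\bar e$, a scheme that satisfies properties 3 and 4 and has $\hat e\in\F$, $\|\hat e-\bar e\|_2\leq\xi$, and
\begin{equation}
w_j\leq\hat\Phi_j\ln(1/\eta)+O(\ln\ln(1/\eta)).
\label{eq:goal}
\end{equation}
Here $\hat\Phi_j$ is $\Phi_j$ with $\hat e$ in place of $e$ and the same coefficients $\tau_j$. Since it is affine in $\hat e$, averaging gives properties 1 and 2.

\emph{Parameters.} Put $K\equiv4+7\ln2/\ln(1/\Lambda)$, and let $\theta_*>0$ be a small constant. The constants in Lemmas~\ref{lem:mask}--\ref{lem:link} do not depend on it. Define $\theta_0,\ldots,\theta_S$ by
\[
\theta_{t+1}=\theta_t^{1+1/K},\qquad\theta_S^K=\eta,
\]
with $S$ as large as possible subject to $\theta_0\leq\theta_*$. Then $\theta_0>\theta_*^{1+1/K}$, $S=O(\ln\ln(1/\eta))$, and
\begin{equation}
\sum_{t<S}\ln\frac1{\theta_t}=K\ln\frac{\theta_0}{\theta_S}\leq\ln\frac1\eta,\qquad\sum_{t'\geq t}\theta_{t'}\leq2\theta_t.
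\label{eq:theta}
\end{equation}

\emph{Initial scheme.} Approximate $\bar e$ within $\xi/2$ by an average of a constant number of vertices $v_\sigma$ of $\F$, with repetitions allowed. Take one position for each, and list its symbols in the order $\sigma$, unmarked. For two sources, use an ordering with $v_\sigma=e^{\rD}$ in the $\rD$-transform. Lemma~\ref{lem:polar} with a constant $s$ gives a scheme of constant length satisfying, for $t=0$,
\begin{equation}
\delta\leq\theta_t^K,\qquad z\leq\theta_t^{K+4}.
\label{eq:inv}
\end{equation}

\emph{Stage $t$.} Assume (\ref{eq:inv}), write $\theta\equiv\theta_t$, and perform four steps.
\begin{enumerate}
\item If there are two sources, apply Lemma~\ref{lem:link} with $N=\lceil1/\theta\rceil$.
\item Apply Lemma~\ref{lem:mask} with $\delta_0=\theta^K$ and $\phi=\theta/(12q)$. Then $\delta\leq\theta^{K+1}/3$ and $f\leq\theta^{K-2}$.
\item Apply Lemma~\ref{lem:polar} with the least $s$ such that $\Lambda^s\leq\theta^7$, so that $2^s\leq2\theta^{4-K}$. Then $\delta$ and $z$ increase by $O(\theta^{K+5})\leq\theta^{K+4}$, while $w_j$ and $\bar w$ increase by $O(\theta^2)\leq\theta$.
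\item Apply Lemma~\ref{lem:parity} with $z_0=2\theta^{K+4}$ and $\phi=\theta^2/4$. Then $z\leq\theta^{K+6}$ and $\delta\leq\theta^{K+1}/3+O(\theta^{K+2})\leq\theta^{K+1}$.
\end{enumerate}
Since $K\geq4$, this proves (\ref{eq:inv}) for $t+1$.

In this stage $\hat e$ stays in $\F$ and moves by at most $\theta_t$. By (\ref{eq:theta}), its total movement is at most $2\theta_*\leq\xi/2$. With (\ref{eq:rate}), this verifies the hypothesis $r_j^{\rD}\leq r_j^{\rE}$ of step 1. If $\tau_j=\infty$ for some source, then all forms of terminal $j$ in its transform have conditional entropy zero, by Lemma~\ref{lem:face}. The constructions of Lemmas~\ref{lem:polar} and~\ref{lem:parity} then never retain such a form. This verifies the hypothesis of step 2.

After the last stage, if there are two sources, apply Lemma~\ref{lem:link} with $N=\lceil1/\eta\rceil$. This gives property 4.

\emph{Accounting.} At the end, $\delta\leq\eta$ and $z\leq\eta^{1+4/K}$. Stage $t$ multiplies the length by $\theta_t^{-O(1)}$, so the final length is $\eta^{-O(1)}$ by (\ref{eq:theta}). It increases $\bar w$ by at most $\theta_t$, so $\bar w=O(1)$.

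Let $\hat e$ now denote the final vectors. Just before step 2 of stage $t$, terminal $j$ has at most $\hat e_j^{\rD}+O(\theta_t)$ $\rD$-rows per position. For two sources, it has at most $\hat e_j^{\rE}-\hat e_j^{\rD}+O(\theta_t)$ unshared $\rE$-rows per position, because of step 1. Stage $t$ therefore increases $w_j$ by at most
\[
[\hat\Phi_j+O(\theta_t)]\ln(12q/\theta_t)+O(1)=\hat\Phi_j\ln(1/\theta_t)+O(1).
\]
Summing over $t$ gives (\ref{eq:goal}). It also shows that $w_j=O(\ln(1/\theta_t))$ during stage $t$. That stage thus increases $c$ by $O(\ln(1/\theta_t))$, and the final cost is $O(\ln(1/\eta))$.\done

\subsection{Proof of Lemma \ref{lem:decode}}

\emph{Inner code.} Suppose that $z\leq\eta\psi$ with $\psi\leq1$. Apply Lemma~\ref{lem:parity} to the $\rD$-transform alone, with $z_0=\eta\psi$ and $\phi=\psi/2$. This gives $z\leq\eta\psi^2$, adds $O(\eta)$ forms and $O(1)$ weight per position, and multiplies the length by at most $1/\eta$. Start from $\psi=\eta^{1/C_0}$ and repeat $p$ times. The resulting length $b_1$ satisfies
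\[
b_1z\leq\eta^{2^p/C_0-C_0-p}\leq\eta^3
\]
for a suitable constant $p$. The decoder runs the evaluator and gives each dropped form its most likely value. By Lemma~\ref{lem:basic} and the union bound, it fails on a block with probability at most $\eta^3$.

There are $N\equiv n/b_1$ independent blocks. By Hoeffding's inequality, at most $\eta^{5/2}N$ of them fail, except with probability $\exp(-\eta^5N)$. Changing at most $\eta^{5/2}N$ positions spoils at most as many further blocks. At most $2\eta^{5/2}n$ symbols of each terminal are then wrong.

\emph{Outer code.} We correct these errors with an expander code, following \cite{SS96}. Take eight layers of $\lceil\eta n\rceil$ checks. Join each position to one uniformly random check in each layer, with coefficient $1$. If a set of $a$ positions meets at most $6a$ checks, then at least $2a$ of its $8a$ choices repeat an earlier choice. For $1\leq a\leq a_0\equiv\lfloor\eta^2n/2100\rfloor$, the probability that such a set exists is at most
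\[
\binom na2^{8a}\Bigl(\frac a{\eta n}\Bigr)^{2a}\leq\Bigl(\frac{700a}{\eta^2n}\Bigr)^a\leq3^{-a}.
\]
So there is a choice in which every set of $1\leq a\leq a_0$ positions meets more than $6a$ checks. Split the checks into pieces of weight at most $\lceil1/\eta\rceil$. This preserves the expansion and leaves $O(\eta n)$ checks. Add these checks for every terminal.

The decoder knows the values of the checks on its error vector. Whenever five of the eight checks of a position have the same nonzero value, it subtracts that value from the error at this position. This reduces the number of nonzero checks. If the error has weight $1\leq a\leq a_0$, then more than $4a$ checks meet its support exactly once, so such a move exists.

The initial weight is at most $2\eta^{5/2}n\leq a_0/2$, so at most $4a_0$ checks are ever nonzero. The weight changes by at most one per move, and hence never reaches $a_0$. The process thus ends with zero error, after $O(\eta^2n)$ moves of $O(1/\eta)$ operations each. We stop the decoder after that many moves in any case. Taking $C_1$ large completes the proof.\done

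\subsection{Proof of Lemma \ref{lem:sample}}

Apply the construction of Lemma~\ref{lem:mask} to the $\rE$-transform alone, with one change. The mask $M$ of each group is a single slack symbol, which is marked dropped. For the analysis it is uniform and independent of everything else. Then $\rho_t(M)=0$ for $t\neq0$, so the bounds on $\delta'$, on the number of groups, and on the cost remain valid.

If $\delta\leq\eta^\beta\psi$ with $\psi\leq1$, take $\delta_0=\eta^\beta\psi$ and $\phi=\psi/(4q)$. This gives $\delta\leq\eta^\beta\psi^2$. It uses $O(\eta^\beta)$ slack symbols per position, adds one to each retained form, and multiplies the length by at most $1/\eta$. Start from $\psi=\eta^{1-\beta}$ and repeat $p$ times. The resulting length $b_2$ satisfies
\[
b_2\delta\leq\eta^{(1-\beta)2^p-C_0-p}\leq\eta^{2C_2}
\]
for a suitable constant $p$.

The algorithm runs the evaluator. It gives each retained form its prescribed value and draws each dropped form from its conditional distribution. The output always realizes the prescribed values. Let $Q$ be its distribution when these values are uniform. Let $P$ be the distribution of a memoryless sample with independent uniform slack symbols. By the chain rule and Lemma~\ref{lem:basic}, in natural units,
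\[
D(P\|Q)=\sum_{i\text{ retained}}[1-H(T_i|W_i)]\ln q\leq b_2\delta\leq\eta^{2C_2}.
\]
Pinsker's inequality completes the proof.\done

\subsection{Proof of Lemma \ref{lem:lower}}

Write $\rho_t$ and $\rho$ for the parameters of $\mu$. We may assume $\tau>0$, so that $\rho_*\equiv\min_{t\neq0}\rho_t>0$. Put $L\equiv\lceil\tau\ln(1/\e)\rceil$, so that $\rho^L\leq\e$. Expectations are under $P$ unless indicated.

\emph{Local dependence.} Let $\Xi_i\equiv(X_i,W_i)$, and define
\[
I_i\equiv\max_{B:\ i\notin B,\ |B|\leq L}\Ex\bigl\|P_{\Xi_i|\Xi_B}-\mu\bigr\|_1^2 .
\]
Let $B_i$ attain the maximum. Expand $D(P\|\bar\mu^n)$ by the chain rule in a uniformly random order of the positions. With probability at least $1/(L+1)$, all of $B_i$ precedes $i$. In that case the term for $i$ is at least $\Ex D(P_{\Xi_i|\Xi_{B_i}}\|\bar\mu)$, by convexity. These divergences therefore sum to at most $(L+1)\e n$. Pinsker's inequality and the triangle inequality give
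\begin{equation}
\sum_iI_i=O(L\e n).
\label{eq:influence}
\end{equation}

\emph{One row.} Consider a row of weight $a\leq L$. Label its support $1,\ldots,a$ so that $I_1\geq\cdots\geq I_a$, and let $c_1,\ldots,c_a$ be its entries. The geometric mean of $\prod_i\rho_{tc_i}$ over $t\neq0$ is $\rho^a$. Fix $t\neq0$ for which the product is at least $\rho^a$. Put
\[
\pi_p\equiv\prod_{i\leq p}\rho_{tc_i},\qquad\omega\equiv\frac{\rho_*}{8L^2}.
\]
Let $m$ be the largest index with $I_m>\omega\pi_m$, and let $m=0$ if there is none. Call $\{1,\ldots,m\}$ the head of the row, and $S\equiv\sum_{i>m}c_iX_i$ its tail. We claim that
\begin{equation}
\Delta(S|W^n)\geq\frac{\rho^a}{8\pi_m}.
\label{eq:tail}
\end{equation}

Let $\varphi_i(w)\equiv\Ex_\mu[\chi(tc_iX)|W=w]$, taken to be zero if $\mu_W(w)=0$. For $m\leq p\leq a$, put
\[
F_p\equiv\prod_{m<i\leq p}\chi(tc_iX_i)\overline{\varphi_i(W_i)},\qquad Q_p\equiv\pi_p/\pi_m .
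\]
The $p$-th factor and its squared modulus are bounded by $1$ in modulus, and both have mean $\rho_{tc_p}$ under $\mu$. Condition on $\Xi_{m+1},\ldots,\Xi_{p-1}$ and apply the Cauchy-Schwarz inequality. Since $|F_{p-1}|\leq1$, both
\[
\bigl|\Ex F_p-\rho_{tc_p}\Ex F_{p-1}\bigr|\quad\text{and}\quad\bigl|\Ex|F_p|^2-\rho_{tc_p}\Ex|F_{p-1}|^2\bigr|
\]
are at most $\sqrt{I_p\,\Ex|F_{p-1}|^2}$. For $p>m$ we have $I_p\leq\omega\pi_p\leq\omega Q_p$. As long as $\Ex|F_{p-1}|^2\leq2Q_{p-1}$, the bound is therefore at most
\[
\sqrt{2\omega Q_pQ_{p-1}}\leq Q_p/(2L).
\]
The ratios $\Ex F_p/Q_p$ and $\Ex|F_p|^2/Q_p$ equal $1$ at $p=m$. By induction they change by at most $1/(2L)$ per step, so they stay within $1/2$ of $1$. Conditioning on $W^n$ and using the Cauchy-Schwarz inequality again, we get
\[
Q_a^2/4\leq|\Ex F_a|^2\leq\rho_t(S|W^n)\,\Ex|F_a|^2\leq2Q_a\,\Delta(S|W^n).
\]
This proves (\ref{eq:tail}).

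\emph{All rows.} Put a row of weight at most $L$ in class $s$ if $2^{-s-1}<\pi_m\leq2^{-s}$. Since $\pi_m\geq\rho^L$, there are $O(L)$ classes. The heads of all rows in class $s$ lie in
\[
\mathcal{H}_s\equiv\{i:I_i>\omega2^{-s-1}\},
\]
and $|\mathcal{H}_s|=O(2^sL^3\e n)$ by (\ref{eq:influence}).

Let class $s$ have $N_s$ rows. Their values have entropy at least $N_s-\e n$ given $W^n$. They are also determined by their tails and the symbols in $\mathcal{H}_s$. By (\ref{eq:tail}) and Lemma~\ref{lem:basic},
\[
N_s-\e n\leq|\mathcal{H}_s|+N_s-\frac{2^s}{16q\ln q}\sum_{\text{rows in class }s}\rho^{\mathrm{weight}} .
\]
Each class therefore contributes $O(L^3\e n)$ to $\sum\rho^{\mathrm{weight}}$. A row of weight above $L$ contributes at most $\e$, and $l\leq(1+\e)n$ because $H(AX^n|W^n)\leq n$. Thus
\[
\sum_{\text{all rows}}\rho^{\mathrm{weight}}=O(L^4\e n).
\]
By Jensen's inequality and $l\geq(r-\e)n$, the average row weight is at least $\tau\ln(1/\e)-O(\ln\ln(1/\e))$. Multiplying by $l/n$ proves the lemma.\done

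\begin{thebibliography}{99}

\bibitem{A09} E.~Ar\i kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{E70} J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970.

\bibitem{EM81} A.~El Gamal and E.~C.~van der Meulen, ``A proof of Marton's coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.

\bibitem{E54} P.~Elias, ``Error-free coding,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol.~4, 1954.

\bibitem{F66} G.~D.~Forney, \emph{Concatenated Codes}, MIT Press, 1966.

\bibitem{G63} R.~G.~Gallager, \emph{Low-Density Parity-Check Codes}, MIT Press, 1963.

\bibitem{GAG15} N.~Goela, E.~Abbe, and M.~Gastpar, ``Polar codes for broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

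\bibitem{GV15} V.~Guruswami and A.~Velingker, ``An entropy sumset inequality and polynomially fast convergence to Shannon capacity over all alphabets,'' arXiv:1411.6993.

\bibitem{GX15} V.~Guruswami and P.~Xia, ``Polar codes: Speed of polarization and polynomial gap to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{HAU14} S.~H.~Hassani, K.~Alishahi, and R.~Urbanke, ``Finite-length scaling for polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{HY13} J.~Honda and H.~Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{HLL26} M.~Huang, Y.~Liu, and Y.~Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869.

\bibitem{KU10} S.~B.~Korada and R.~Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

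\bibitem{KRU13} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{M79} K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{MHSU15} M.~Mondelli, S.~H.~Hassani, I.~Sason, and R.~Urbanke, ``Achieving Marton's region for broadcast channels using polar codes,'' arXiv:1401.6060.

\bibitem{MHU18} M.~Mondelli, S.~H.~Hassani, and R.~Urbanke, ``How to achieve the capacity of asymmetric channels,'' arXiv:1406.7373.

\bibitem{Mur22} J.~Muramatsu, ``Channel codes for relayless networks with general message access structure,'' arXiv:2206.00792.

\bibitem{MM} J.~Muramatsu and S.~Miyake, ``Construction of Slepian-Wolf source code and broadcast channel code based on hash property,'' arXiv:1006.5271.

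\bibitem{PMP23} J.~C.-J.~Pang, H.~Mahdavifar, and S.~S.~Pradhan, ``Capacity-achieving polar-based codes with sparsity constraints on the generator matrices,'' arXiv:2303.09511.

\bibitem{PSU05} H.~D.~Pfister, I.~Sason, and R.~Urbanke, ``Capacity-achieving ensembles for the binary erasure channel with bounded complexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{SS26} F.~Salek and G.~Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853.

\bibitem{SU03} I.~Sason and R.~Urbanke, ``Parity-check density versus performance of binary linear block codes over memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{SS96} M.~Sipser and D.~A.~Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{SW73} D.~Slepian and J.~K.~Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.

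\bibitem{S96} D.~A.~Spielman, ``Linear-time encodable and decodable error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{WM09} M.~J.~Wainwright and E.~Martinian, ``Low-density graph codes that are optimal for source/channel coding and binning,'' arXiv:0704.1818.

\bibitem{WS05} G.~Wiechman and I.~Sason, ``On the parity-check density and achievable rates of LDPC codes,'' arXiv:cs/0505078.

\end{thebibliography}

\end{document}
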